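# The Minimum Age of Information over a Long Line of Discrete Time Queues with NBU Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernoulli updates are relayed over $n$ slotted links, on which transmissions may be aborted. Service times are i.i.d. with mean $m$. We assume that they are new better than used (NBU) and aperiodic, and that they are either bounded or non-geometric with nondecreasing hazard rate. We prove that the minimum average age over all causal policies, including centralized ones, is $nm+c^*\ln n+o(\ln n)$. The coefficient $c^*>0$ is an explicit integral of the value of a two-packet stopping problem. It is attained by a local threshold rule that depends neither on $n$ nor on the update rate. We also find the coefficient for preemptive last come first serve (LCFS), with preemption deferred until the shortest possible service time has passed. It equals $c^*$ exactly when service is memoryless from that point on.

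## I. Introduction

Status updates often cross many links before they reach a monitor. At each link a fresh update may catch up with an older one, and the link must decide which of them to send. Age of information (AoI) [1] measures the effect of these decisions on freshness at the monitor.

For a single link, age is well understood under general service times. Inoue et al. [2] derived its distribution for several continuous time queues. Tripathi, Talak, and Modiano [3] obtained age formulas in discrete time, including one for the preemptive LCFS G/G/1 queue. Preemption on a single link is optimized or analyzed in [4]–[6].

For many links, the main exact results use memoryless service. Yates [7] showed that each preemptive exponential server in a line adds its mean service time to the age. Related results appear in [8], [9]. The closest work is that of Bedewy, Sun, and Shroff [10], who proved that preemptively serving the freshest packet is optimal for exponential service. For NBU service, they showed that the non-preemptive version is within an additive gap of the optimum. On a line of $n$ identical links, that gap is $(2n-1)m$.

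In this work, we place $n$ of the discrete time servers of [3] in series. Under assumptions (A1)–(A3) below, we determine the minimum average age to within $o(\ln n)$, and give a policy that attains it to this accuracy. For example, if service takes $k\ge1$ slots plus a geometric time with mean $1/\mu>1$, the minimum is
$$n\Big(k+\frac1\mu\Big)+\frac{3\sqrt3}{4\pi}\,k\ln n+o(\ln n).$$

The proof separates two scales. On the large scale, every nearly optimal policy makes updates move like coalescing Brownian motions [11], so no such policy can change how often updates meet. A policy controls only the cost of each meeting, which is a problem about two packets.

## II. Age of Information

The nodes are $0,\dots,n$, and link $j$ joins node $j-1$ to node $j$. At the start of slot $t\ge1$, node $0$ generates a packet stamped $t$ with probability $\lambda\in(0,1]$, independently across slots. We name packets by their stamps. Each link carries one packet at a time, and a transmission begun at time $t$ ends at time $t+S$. The integer service times $S\ge1$ are i.i.d. across transmissions and unknown until completion.

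In each slot, a policy may continue, abort, or begin a transmission on each link, or leave the link idle. Aborted work is lost. A causal policy may use the history of the whole network and independent randomization.

Let $z_j(t)$ be the largest stamp received by node $j$ by time $t$, initially $0$. The age is $A(t)=t-z_n(t)$, and
$$A_n^{\rm ave}=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E[A(t)].$$
Let $A_n^*$ be its infimum over causal policies. We assume that every transmission carries the freshest packet available when it begins, since this substitution cannot increase age.

Write $m=\mathbb E[S]$ and $\sigma^2=\operatorname{Var}S$, and let $e_0$ be the smallest value of $S$. Let $R_e$ have the law of $S-e$ given $S>e$, and put
$$\delta(e)=m-\mathbb E[R_e],\qquad \mathcal E=\{e\ge e_0:\mathbf P[S>e]>0\}.$$
Throughout, we assume the following.

* **(A1)** $S$ is NBU, that is, $R_e\le_{\rm st}S$ for all $e$. In particular, $S$ has an exponential tail.
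* **(A2)** $S$ is aperiodic, that is, the differences of its possible values generate $\mathbb Z$.
* **(A3)** On $\mathcal E$, the function $\delta$ attains a positive minimum $\delta^*=\delta(e^*)$.

Given (A1) and (A2), assumption (A3) holds whenever $S$ is bounded. It also holds if $S$ is non-geometric with nondecreasing hazard rate, because then $\delta$ is nondecreasing and $\delta(1)>0$.

**Fronts.** For $s\ge1$, let $T_j(s)$ be the first time at which $z_j(t)\ge s$. Since $A(t)$ counts the $s$ with $s\le t<T_n(s)$,
$$\sum_{t\le H}A(t)=\sum_{s\le H}\big(\min\{T_n(s),H+1\}-s\big).\tag{1}$$

*Front* $s$ is located at the last node $j$ with $z_j(t)\ge s$. A transmission on link $j+1$ is *useful* to it if its stamp is at least $s$. The state of the front is $(j,e)$, where $e$ is the number of slots completed by the current useful transmission, or $0$ if there is none.

Two fronts in the same state remain together forever, and we say they have *merged*. A maximal set of merged fronts is an interval of integers, called a *group*.

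Front $s$ *loses* $1$ in each slot without a useful transmission. It also loses $\delta(e)$ whenever a useful transmission is aborted after $e$ slots. Each loss is at least $\delta_0=\min\{1,\delta^*\}$, since $\delta(e)=e$ for $e<e_0$. Let $\ell_s(t)$ be the loss before time $t$, and $L_s(i,j)$ the loss on links $i+1,\dots,j$.

Because $\mathbb E[R_e]=1+\mathbf P[R_e>1]\,\mathbb E[R_{e+1}]$, the process $mj+\delta(e)+\ell_s(t)-t$ is a martingale with bounded increments. Hence, whenever $\mathbb E[T_n(s)]<\infty$,
$$\mathbb E[T_n(s)-s]=\frac1\lambda-1+nm+\mathbb E[L_s(0,n)].\tag{2}$$

## III. Two Packets

Consider an older packet, the *leader*, and a fresher one, the *follower*, whose losses have weights $a,b>0$. Suppose the follower begins a link $y$ slots after the leader finishes it. On the next link this slack becomes $y+S'-S$, where $S',S$ are independent service times. The first time that $y+S'<S$, the follower finds the leader in service, with $e=y+S'\in\mathcal E$ slots completed. Let $\nu_y$ be the law of this $e$.

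The slack is a symmetric random walk. Its strict descending ladder heights have span one and a finite mean $\bar h$ [12]. Let $U$ be their renewal sequence. Let $q_x(e)$ be the probability that the walk from $x$ is stopped, with value $e$, at its first step below $x$. Then
$$\nu_y(e)=\sum_{x=0}^yU(y-x)q_x(e),\qquad \sum_{x,e}q_x(e)=\bar h.$$
By the renewal theorem, $\nu_y$ converges in total variation to $\nu_\infty=\sum_xq_x/\bar h$. This law charges every $e\in\mathcal E$, since $q_{e-e_0}(e)>0$.

At a meeting, the follower can wait up to $x$ slots and then preempt. If the leader finishes first, the pair restarts with slack $0$. Define
$$W_v(e)=\inf_{x\ge0}\mathbb E\big[b\min(R_e,x)+v\mathbf 1_{R_e\le x}+a\delta(e+x)\mathbf 1_{R_e>x}\big].$$
The map $v\mapsto\sum_e\nu_0(e)W_v(e)$ is continuous, concave, bounded, and positive at $0$. It therefore has a unique fixed point $V\ge 0$. Put $W=W_V$ and
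$$\gamma(a,b)=\sum_e\nu_\infty(e)W(e).\tag{3}$$
With $h_e=\mathbf P[R_e=1]$, we have
$$W(e)=\min\{a\delta(e),\ b+h_eV+(1-h_e)W(e+1)\}.\tag{4}$$
Let $\theta(e)$ be the infimum of the ratios $b/a$ at which the first term attains this minimum.

**Threshold policy.** A free link $j$ begins sending whenever $z_{j-1}>z_j$. Suppose it has been sending stamp $z$ for $e\ge e_0$ slots, and $z_{j-1}>z$. It switches to the fresher packet if and only if
$$z_{j-1}-z\ \ge\ \theta(e)\,(z-z_j).\tag{5}$$
It aborts in no other case. Note that $z-z_j$ and $z_{j-1}-z$ are the sizes of the two groups at node $j-1$.

> **Theorem 1.** Under (A1)–(A3), $\gamma$ is continuous, nondecreasing, and homogeneous of degree one, with $a\delta^*\le\gamma\le am$. Also, $\theta(e^*)=0$. For fronts $s<s'$, there is a function $\Gamma\in[0,am]$ of their states with the following properties.
>
> 1. $\Gamma=0$ once the fronts merge. When they are $D$ nodes apart, $|\Gamma-\gamma(a,b)|\le a\eta_D$, where $\eta_D\to0$ does not depend on $a,b$.
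> 2. Under every causal policy, $a\ell_s+b\ell_{s'}+\Gamma$ is a submartingale until front $s$ reaches node $n$.
> 3. Under the threshold policy, suppose the fronts are at least $e_0$ nodes apart and their groups have sizes $a,b$. Then this process is a martingale until a front outside these two groups shares a node with one of them.

*Proof.* **1. Monotonicity.** Let $\varphi$ satisfy
$$0\le\varphi\le am,\qquad -b\le\varphi(y+1)-\varphi(y)\le a.\tag{6}$$
For integers $R\ge1$ and $0\le\rho\le x$, set
$$\Psi(R,\rho,x)=\begin{cases}aR+b\max(R,\rho)+\varphi((\rho-R)^+),&R\le x,\\ a(x+m)+bx,&R>x.\end{cases}$$
By (6), $\Psi$ is nondecreasing in $R$ and in $\rho$. For independent random $R,\rho$, define
$$G(R,\rho)=\mathbb E_\rho\Big[\inf_{x\ge\rho}\mathbb E_R\,\Psi(R,\rho,x)\Big]-a\mathbb E[R]-b\mathbb E[\rho].$$
Then $G(R+1,\rho+1)=G(R,\rho)$, and
$$G+a\mathbb E[R]+b\mathbb E[\rho]\ \text{ is nondecreasing in each argument for }\le_{\rm st}.\tag{7}$$
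Conditioning on whether $R_e>\rho$ gives
$$G(R_e,\rho)=\mathbb E\big[W_{\varphi(0)}(e+\rho)\mathbf 1_{R_e>\rho}+\varphi(\rho-R_e)\mathbf 1_{R_e\le\rho}\big].\tag{8}$$

Let $(\mathcal T\varphi)(y)=G(S,y+S')$. By (8), $\mathcal T$ is monotone and $0\le\mathcal T\varphi\le am$. By (7),
$$\mathcal T\varphi(y)-b\le\mathcal T\varphi(y+1)\le G(S+1,y+1+S')+a=\mathcal T\varphi(y)+a.$$
So $\mathcal T$ preserves (6), and its iterates from $0$ increase to a fixed point $\varphi$, which we now fix. Iterating (8) along the slack walk gives $\varphi(y)=\sum_e\nu_y(e)W_{\varphi(0)}(e)$. Hence $\varphi(0)=V$ and $\varphi(y)\to\gamma$.

Every iterate is concave, nondecreasing, and homogeneous in $(a,b)$. So are $V$, $W$, and $\gamma$, which are therefore continuous. It follows that the first term of (4) attains the minimum exactly when $b\ge\theta(e)a$.

If $V<a\delta^*$, then $W>V$ throughout $\mathcal E$, contradicting the definition of $V$. Hence $V\ge a\delta^*$ and $W\ge a\delta^*$ on $\mathcal E$. This gives $\gamma\ge a\delta^*$ and $\theta(e^*)=0$.

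**2. Verification.** Let the leader have state $(j,e)$ and the follower $(j-D,e')$. For unmerged fronts, put $\Gamma=G(R_e,\rho)$. Here $\rho$ is $R_{e'}$ plus $D-1$ independent service times, or $0$ if $D=0$. Property 1 follows from (8), since $\rho\ge D$, $R_e\le_{\rm st}S$, and $\nu_y\to\nu_\infty$.

Suppose $D\ge1$. The action on each front's link either leaves its residual time unchanged, or replaces it by $S$ or by $1+S$. By (A1), each replacement is a stochastic increase. The loss it causes is exactly the increase in the mean. If $\tilde R,\tilde\rho$ are the resulting variables, (7) shows that the weighted loss plus $G(\tilde R,\tilde\rho)$ is at least $\Gamma$.

The conditional mean of the next value of $\Gamma$ is $G(\tilde R,\tilde\rho)$. Indeed, the two links are distinct, so their outcomes are independent. On $\{\tilde R>1\}$, both times decrease by one, which leaves $G$ unchanged. On $\{\tilde R=1\}$, the choice of $x$ is irrelevant, and the contribution is $\varphi(\tilde\rho-1)=\mathcal T\varphi(\tilde\rho-1)$, the value of the new state.

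If $D=0$, then $\Gamma=W(e)$ and the required inequality is (4). This proves property 2.

In the setting of property 3, neither front loses while $D\ge1$. Every meeting has $e\ge e_0$, and (5) then selects a minimizer in (4). All the inequalities above are therefore equalities. ∎

We observe that NBU makes it useless to prepare for a meeting by delaying or restarting either packet. This is why a local rule can match a centralized one.

## IV. Line of G/G/1 Queues

For a function $g$ that is homogeneous of degree one, define
$$c(g)=\frac{9\sqrt3}{2\pi}\int_0^1g(x,1-x)\,\frac{x(1-x)}{(1-x+x^2)^3}\,dx.\tag{9}$$

> **Theorem 2.** Under (A1)–(A3), for each fixed $\lambda\in(0,1]$,
> $$A_n^*=nm+c^*\ln n+o(\ln n),\qquad c^*=c(\gamma)>0.$$
> The average age of the threshold policy has the same expansion.

We use three lemmas, which are proved in the Appendix.

Start coalescing Brownian motions with variance parameter $\sigma^2$ from the integers. Let $\tau$ be the meeting time of paths $0$ and $1$. Let $\mathsf a,\mathsf b$ be the numbers of starting points in the two clusters that join at that time. If only paths $1,\dots,K$ are kept, the corresponding variables for paths $k,k+1$ satisfy
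$$(\tau_k,\mathsf a_k,\mathsf b_k)\overset{d}{=}\big(\tau,\min(\mathsf a,k),\min(\mathsf b,K-k)\big).$$

**Lemma 1.** *Let $g$ be continuous and homogeneous of degree one on $(0,\infty)^2$, with $0\le g(a,b)\le am$, and set $g=0$ on the axes. Let $i\in\{-1,0,1\}$ and $x_u/\sqrt u\to\infty$, where $x_u=\infty$ is allowed. Then, as $u\to\infty$,*
$$\mathbb E\big[g(\mathsf a+i,\mathsf b+i);\ u<\tau<4u,\ \mathsf a+\mathsf b\le x_u\big]\to c(g)\ln4.$$

Next, fix integers $K$, $D\ge e_0$, and $1\le u_1<u_2$. For a large integer $d$, the *grid fronts* are $s_k=s+kd$, $1\le k\le K$. The *block* is the set of nodes $[u_1d^2,u_2d^2)$.

*Encounter $k$* begins at the first time $\alpha_k$ at which $s_{k+1}$ has reached node $u_1d^2$ and is at most $D$ nodes behind $s_k$. It is *proper* if both fronts are then in the block and exactly $D$ nodes apart.

**Lemma 2.** *For each $d$, take any $s$, any $n\ge u_2d^2$, and any causal policy, such that*
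$$\mathbf P\big[\max_kL_{s_k}(0,u_2d^2)>d^{9/10}\big]\to0.$$
*There is a coupling with the Brownian paths $1,\dots,K$ under which the following hold with probability tending to one.*

1. *Encounter $k$ is proper if and only if $u_1<\tau_k<u_2$. If it is not proper, the pair is never unmerged at a common node of the block.*
2. *In a proper encounter, the two groups at time $\alpha_k$ contain $\mathsf a_k$ and $\mathsf b_k$ grid fronts, and they merge inside the block.*
3. *From $\alpha_k$ through this merger, every other pair of adjacent grid fronts that was unmerged at $\alpha_k$ stays more than $D$ nodes apart.*

The last lemma concerns the threshold policy and *LCFS*, by which we mean rule (5) with $\theta\equiv0$. Under both, a link is unaffected by later links, so we may take the line to be infinite.

A *$j$-survivor* is a packet that reaches node $j$. Consecutive $j$-survivors $z^-<z^+$ bound a *$j$-cell* $(z^-,z^+]$, and all fronts in this cell reach node $j$ together. Let $w_j(s)$ be the length of the $j$-cell containing $s$. Constants $C$ depend only on $\lambda$, the law of $S$, and any exponent $p$ shown.

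**Lemma 3.** *Under the threshold policy or LCFS, the following hold for every $p$, uniformly in $s$ and $J$.*

1. *The number $Z$ of $J$-survivors with stamps in a given interval of at most $\sqrt J$ slots satisfies $\mathbf P[Z>k]\le Ck^{-p}$.*
2. $\mathbf P[L_s(0,J)>J^{2/5}]\le CJ^{-p}$.
3. $\mathbb E[w_J(s)]\le C\sqrt J$ *and* $\mathbb E[L_s(J,4J)^2]\le C$.
4. *For fixed $u\ge2$, the probability that some $ud^2$-cell lies strictly between $s$ and $s+d$ is at most $C/u+o(1)$ as $d\to\infty$.*

*Proof of Theorem 2.*

**1. Lower bound.** We may take $\lambda=1$, since any smaller rate can be simulated.

Consider one block, with $u_1=1$ and $u_2=Q$ a power of $4$. Stop a proper encounter at the first time $\omega_k\ge\alpha_k$ at which the pair merges, its leader leaves the block, or another proper encounter begins. The intervals $[\alpha_k,\omega_k)$ are disjoint.

Weight the two fronts by the numbers of grid fronts in their groups at time $\alpha_k$. Merged fronts incur identical losses, so the weighted losses in all these intervals total at most $\sum_kL_{s_k}(d^2,Qd^2)$. By Theorem 1, encounter $k$ contributes at least $\mathbb E[\Gamma(\alpha_k)-\Gamma(\omega_k);\text{ proper}]$ in expectation.

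Under the hypothesis of Lemma 2, all proper encounters end by merging with probability tending to one. The weights are at most $K$. Letting $d\to\infty$ and then $D\to\infty$ gives
$$\liminf_{d\to\infty}\frac1K\sum_k\mathbb E[L_{s_k}(d^2,Qd^2)]\ \ge\ \frac1K\sum_{k<K}\mathbb E[\gamma(\mathsf a_k,\mathsf b_k);\,1<\tau_k<Q].$$
As $K\to\infty$, the right side tends to $\mathbb E[\gamma(\mathsf a,\mathsf b);1<\tau<Q]$. By Lemma 1, this is $(c^*+o(1))\ln Q$ as $Q\to\infty$.

Lemma 2 allows arbitrary sequences of policies. So for each $\epsilon\in(0,c^*)$ there are $Q,K,d_0$ such that, for all $d\ge d_0$, all $s$, and all policies,
$$\max_k\mathbb E[L_{s_k}(0,Qd^2)]\le\sqrt d\ \Longrightarrow\ \frac1K\sum_k\mathbb E[L_{s_k}(d^2,Qd^2)]\ge(c^*-\epsilon)\ln Q.\tag{10}$$

Now fix a large $n$ and a policy with finite average age. Choose horizons $H\to\infty$ along which $\mathbb E[A(H)]$ is bounded. After time $H$, modify the policy so that it forwards packet $H+1$ to node $n$ without interruption. The fronts $s\le H$ that are still undelivered add at most $nm\,\mathbb E[A(H)]$ to the expectation of (1). By (2),
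$$A_n^{\rm ave}\ge nm+\liminf_H\bar L,\qquad \bar L=\frac1H\sum_{s\le H}\mathbb E[L_s(0,n)].$$

If $\bar L>c^*\ln n$, there is nothing to prove. Otherwise, at most a fraction $c^*/\ln n$ of the fronts have expected loss above $\ln^2n$. Let $d$ range over the powers of $\sqrt Q$ with $d\ge\ln^4n$ and $Qd^2\le n$. These give $(1-o(1))\ln n/\ln Q$ disjoint blocks. Averaging (10) over $s$ shows that each block contributes at least
$$\Big(1-\frac{Kc^*}{\ln n}-\frac{Kd}H\Big)(c^*-\epsilon)\ln Q$$
to $\bar L$. Hence $A_n^*\ge nm+(c^*-\epsilon-o(1))\ln n$.

**2. The threshold policy.** Fix a large integer $u$. Take $u_1=u$, $u_2=4u$, $J=ud^2$, and $K=\lceil u^{3/5}\rceil$. Lemma 3(2) supplies the hypothesis of Lemma 2.

Let $\mathcal G$ be the event that the conclusions of Lemma 2 hold and that every $J$-cell meeting $[s_1,s_K]$ contains a grid front. By Lemma 3(4),
$$\limsup_{d\to\infty}\mathbf P[\mathcal G^c]\le CK/u.\tag{11}$$

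Call a proper encounter *interior* if neither of its groups contains $s_1$ or $s_K$ at time $\alpha_k$. Weight its two fronts by the full group sizes $A_k,B_k$ at that time. Stop it as before, and also when an outside front shares a node with either group. Let $Y'$ be the total weighted loss in the stopped interior encounters, and let
$$Y=\sum_{s_1\le s'<s_K}L_{s'}(J,4J).$$
Then $Y'\le Y$.

On $\mathcal G$, each group in the block that meets $[s_1,s_K]$ contains a grid front. By Lemma 2, no outside front disturbs an interior encounter, and every interior encounter ends by merging. Moreover, a front loses only when a second group is at its node. Thus, on $\mathcal G$, the sum $Y'$ includes all losses in $Y$ except possibly those of fronts in the $4J$-cells of $s_1$ and $s_K$. Lemma 3(3) and Cauchy–Schwarz give
$$\frac{\mathbb E[Y-Y']}{Kd}\le C\Big(\mathbf P[\mathcal G^c]+\frac{\sqrt u}K\Big)^{1/2}.\tag{12}$$

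By Theorem 1(3),
$$\mathbb E[Y']=\mathbb E\sum_{k\text{ interior}}\big(\Gamma(\alpha_k)-\Gamma(\omega_k)\big).$$
The terms $\Gamma(\omega_k)$ vanish on $\mathcal G$, and are always at most $mKd$. Their number is at most the number of $J$-survivors in $[s_1,s_K)$, which has $L^2$ norm at most $CK/\sqrt u$ by Lemma 3(1). By (11), their expected sum divided by $Kd$ has upper limit at most $CK^{3/2}/u=O(u^{-1/10})$.

Finally, $|\Gamma(\alpha_k)-\gamma(A_k,B_k)|\le A_k\eta_D$. With probability tending to one, $A_k/d$ and $B_k/d$ are within $1$ of $\mathsf a_k$ and $\mathsf b_k$. As $d\to\infty$ and then $D\to\infty$, the limit points of $\mathbb E\sum_k\Gamma(\alpha_k)/(Kd)$ therefore lie between the two numbers
$$\frac1K\sum_{k<K}\mathbb E\big[\gamma(\mathsf a\pm1,\mathsf b\pm1);\ u<\tau<4u,\ \mathsf a<k,\ \mathsf b<K-k\big].$$
Both tend to $c^*\ln4$ as $u\to\infty$. This follows from Lemma 1 with $x_u=u^{0.55}$, since only $o(K)$ indices lie within $x_u$ of an end.

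By (11), the error (12) also vanishes in this limit. So, given $\epsilon>0$, we can fix $u$ such that
$$\Big|\frac{\mathbb E[Y]}{(K-1)d}-c^*\ln4\Big|\le\epsilon$$
for all large $d$, uniformly in $s$.

Tile the time axis by such windows, and sum over $d=2^i$. There are $\ln n/\ln4+O(1)$ complete blocks. The initial links and the last partial block contribute $O(1)$, by Lemma 3(3) and Step 1 of Appendix C. The mean loss per front is thus $(c^*+o(1))\ln n$.

For fixed $n$, Step 1 of Appendix C also bounds the second moment of $T_n(s)-s$ uniformly in $s$, so the truncation in (1) is negligible. The result follows from (2). ∎

We observe that rule (5) does not involve the position of the link. On an interference-free tree of such links rooted at the source, the path to each node is a line. The same policy is therefore optimal to within $o(\ln n)$ at every node of depth $n$, for all depths simultaneously.

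## V. LCFS Queues

Recall that LCFS is rule (5) with $\theta\equiv0$. Its restriction $e\ge e_0$ matters only on link 1, because arrivals at later links are at least $e_0$ slots apart. If $\mathbf P[S=1]>0$, it is the usual preemptive LCFS rule on every link, with preempted packets discarded.

> **Theorem 3.** Under (A1)–(A3), for each fixed $\lambda\in(0,1]$, the average age of LCFS is
> $$A_n^{\rm ave}=nm+c_{\rm L}\ln n+o(\ln n),\qquad c_{\rm L}=\frac{3\sqrt3}{4\pi}\sum_e\nu_\infty(e)\delta(e).$$
> Moreover, $\frac{3\sqrt3}{4\pi}\delta^*\le c^*\le c_{\rm L}$. We have $c^*=c_{\rm L}$ if and only if $R_{e_0}$ is geometric or identically $1$.

*Proof.* Put $\bar\delta=\sum_e\nu_\infty(e)\delta(e)$. An isolated pair under LCFS merges at its first meeting, at cost $a\delta(e)$. Let $\Gamma$ be the conditional expectation of the cost still to come. It has properties 1 and 3 of Theorem 1, with $g(a,b)=a\bar\delta$ in place of $\gamma$. Part 2 of the proof of Theorem 2 therefore applies unchanged, and gives the coefficient $c(g)$. Since
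$$\int_0^1\frac{x^2(1-x)}{(1-x+x^2)^3}\,dx=\frac16,$$
we get $c(g)=c_{\rm L}$. The bounds on $c^*$ follow from $a\delta^*\le\gamma\le a\bar\delta$.

If $\delta$ is constant on $\mathcal E$, the two bounds coincide. Otherwise $\bar\delta>\delta^*$, because $\nu_\infty$ has full support. In that case take $a=1$, and let the follower preempt only at elapsed time $e^*$. This gives
$$W(e)\le bm+V-\pi(e)(V-\delta^*),\qquad \pi(e)=\mathbf 1_{e\le e^*}\mathbf P[R_e>e^*-e].$$
Averaging under $\nu_0$ gives $(V-\delta^*)\nu_0(e_0)\pi(e_0)\le bm$, where $\nu_0(e_0)\pi(e_0)>0$. Hence $V$ and $\gamma(1,b)$ tend to $\delta^*$ as $b\to0$. So $\gamma<g$ on an open set, and $c^*<c_{\rm L}$.

Finally, the recursion $\mathbb E[R_e]=1+(1-h_e)\mathbb E[R_{e+1}]$ shows that $\delta$ is constant on $\mathcal E$ exactly when $h_e$ is constant there. ∎

For $k$ slots plus a geometric time, $\delta\equiv k$ on $\mathcal E$, which gives the example in Section I. For $S$ uniform on $\{1,2,3\}$, solving the linear recursion for $\nu_y$ gives $\nu_0(2)=2\sqrt3-3$ and $\nu_\infty(2)=1/\sqrt3$. The optimal thresholds are then $\theta(1)=0$ and $\theta(2)=2-\sqrt3$, and $c^*<c_{\rm L}=3(1+\sqrt3)/(8\pi)$.

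## VI. Conclusion

We determined the minimum average age over a long line of identical discrete time queues, through its logarithmic term, for NBU service satisfying (A2) and (A3). A local comparison of two timestamp differences attains this minimum to within $o(\ln n)$, so global state information cannot improve either term. Non-NBU service, unequal links, and the resumption of aborted work are not covered.

## Appendix

### A. Proof of Lemma 1

The kernel below is suggested by the duality of coalescing Brownian motions [11], [13] and by the law of three non-colliding paths [14]. We verify it directly. By a time change, take $\sigma=1$. For $y\in\mathbb R^3$, put $a=y_2-y_1$, $b=y_3-y_2$, and
$$f_v(y)=\frac{ab(a+b)}{2\sqrt3\,\pi v^4}\exp\Big(-\frac{a^2+ab+b^2}{3v}\Big).$$
On the plane orthogonal to $(1,1,1)$, this is a harmonic cubic times $v^{-4}e^{-|y|^2/2v}$. Hence $\partial_vf=\frac12\Delta f$. The substitution $(a,b)=r(x,1-x)$ gives
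$$\iint_{a,b>0}f_v\,da\,db=\frac1{2\sqrt\pi\,v^{3/2}},\qquad \iint_{a,b>0}gf_v\,da\,db=\frac{c(g)}v.\tag{13}$$

For $x_1\le x_2\le x_3\le x_4$ with $x_1<x_4$, let
$$F(x,u)=\int_0^u\int_{y_1<x_1,\ x_2<y_2<x_3,\ y_3>x_4}f_v(y)\,dy\,dv.$$
This function is smooth and solves $\partial_uF=\frac12\Delta_xF$. It vanishes when $u=0$ or $x_2=x_3$. Since $f_v$ vanishes when $ab=0$, we also have $\partial_1\partial_2F=0$ on $x_1=x_2$, and $\partial_3\partial_4F=0$ on $x_3=x_4$.

Consequently $F((0,0,r,r),u)$ solves $\partial_uF=\partial_r^2F$. It depends only on $r/\sqrt u$ and vanishes at infinity, so it is a multiple of $\operatorname{erfc}(r/2\sqrt u)$. Comparing $\partial_r\partial_uF$ at $r=0$ with (13) shows that the multiple is $1$. In particular, $0\le F\le1$.

For four coalescing paths $X$ started at $x$, Itô's formula shows that $F(X(v),u-v)$ is a bounded martingale until paths 2 and 3 meet. Distinct meetings occur at distinct times almost surely. The terminal value is therefore $1$ if paths 2 and 3 meet before time $u$, with pairs $(1,2)$ and $(3,4)$ already joined, and $0$ otherwise. Thus $F(x,u)$ is the probability of that event.

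Taking $x=(-i,0,1,1+j)$ for all integers $i,j\ge0$ shows that $(\tau,\mathsf a,\mathsf b)$ has the law of $(v,\lceil-y_1\rceil,\lceil y_3-1\rceil)$ under the density $f_v(y)$ on $y_1<0<y_2<1<y_3$. Here $\mathsf a,\mathsf b$ are within $1$ of $a,b$. Rescale $v$ by $u$ and $a,b$ by $\sqrt u$. Dominated convergence and (13) give the limit $\int_1^4c(g)\,dv/v$. ∎

### B. Proof of Lemma 2

Give a transmission class $k$ if its stamp lies in $[s_k,s_{k+1})$, where $s_{K+1}=\infty$. For each link and class, draw a separate i.i.d. list of service times, to be used in order. This does not change the law of the system. The first entries of the lists define $K$ independent random walks, indexed by link.

Let $j_k$ be the first node with $T_j(s_k)=T_j(s_{k+1})$, and set $j_K=\infty$. On a link $j\le j_k$ where front $s_k$ loses nothing, its crossing time is the first entry of list $k$.

With probability tending to one, each grid front has $O(d^{9/10})$ lossy links, aborts, and lost slots. The first $d$ entries of all the relevant lists are also at most $\ln^2d$. So up to node $j_k$, front $s_k$ differs from its random walk by $o(d)$. From then on, it equals front $s_{k+1}$.

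By Donsker's theorem, couple the centered and rescaled walks so that they converge uniformly to independent Brownian motions $k+\beta_k$. Put
$$X_k^d(v)=\frac{T_{\lfloor vd^2\rfloor}(s_k)-s-m\lfloor vd^2\rfloor}d,\qquad 0\le v\le u_2.$$
Then $X_K^d\to X_K=K+\beta_K$. Suppose that $X_{k+1}^d\to X_{k+1}$. Up to $j_k/d^2$, we have $k+\beta_k+o(1)=X_k^d\le X_{k+1}^d$, with equality at the end. The Brownian motion $k+\beta_k-X_{k+1}$ changes sign immediately after its first zero $\tau_k$. Hence
$$\min(j_k/d^2,u_2)\to\min(\tau_k,u_2),$$
and $X_k^d$ converges to the path that follows $k+\beta_k$ and then joins $X_{k+1}$. By induction, the fronts converge to coalescing Brownian motions.

Suppose that $s_{k+1}$ is at node $j$ while $s_k$ is at a node $j'\le j+D$ with $j'<u_2d^2$. Then $T_j(s_{k+1})<T_{j'+1}(s_k)$, which forces $j/d^2\ge\tau_k-o(1)$. Also, the distance in nodes changes by at most one per slot.

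So if $u_1<\tau_k<u_2$, encounter $k$ is proper, and it both begins and merges at times $s+md^2\tau_k+o(d^2)$. If $\tau_k<u_1$, the pair merges before the block. If $\tau_k>u_2$, it stays more than $D$ nodes apart in the block. The $\tau_k$ are almost surely distinct and different from $u_1,u_2$, and all three claims follow. ∎

### C. Proof of Lemma 3

Each packet is attempted at most once on each link, so we index the service times as $S_{z,j}$. Let $\mathcal F_j$ be generated by the source and the service times on links $1,\dots,j$. It determines the $j$-survivors and their arrival times.

**Step 1: Crossing one link.** A front first waits for at most one residual service time. Useful transmissions then follow without a break. Each succeeds with conditional probability at least $\mathbf P[S=e_0]$, since none is aborted earlier. The crossing time therefore has an exponential tail, uniformly in the front and the link. The loss on the link is at most the crossing time, since $\delta(e)\le e$.

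**Step 2: Loss and discarded packets.** Let $N_s(i,j)$ count the $i$-survivors strictly between the endpoints of the $j$-cell of $s$. We claim that, for $k\ge1$,
$$\mathbf P\big[L_s(i,j)>Ck,\ N_s(i,j)\le k\mid\mathcal F_i\big]\le2e^{-k}.\tag{14}$$
Each abort of a useful transmission discards one of the counted packets and costs at most $m$. It remains to bound the waiting.

Let $z^-<s\le z^+$ be consecutive $(l-1)$-survivors. Say they are in *contact* on link $l$ if $z^+$ begins it exactly when $z^-$ finishes it. If front $s$ waits on link $l$, then either there is a contact or one of $z^\pm$ is discarded there.

Call a contact *decisive* if $S_{z^+,l}=e_0$ and $S_{z^-,l+1}>e^*$. In that case $z^+$ reaches node $l$ when $z^-$ has had at most $e_0$ slots of service on link $l+1$. Since $\theta(e^*)=0$, packet $z^-$ is skipped or aborted on that link.

Whether there is a contact on link $l$ is determined by $\mathcal F_{l-1}$ and the link-$l$ service times of packets older than $s$. Neither of the two deciding variables is among these. Successive contacts are therefore decisive independently, each with probability $\mathbf P[S=e_0]\mathbf P[S>e^*]>0$.

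If $N_s(i,j)\le k$, at most $k+1$ contacts are decisive. So outside an event of probability $e^{-k}$, there are at most $Ck$ positive waits. By (A1), each is dominated by $S$, conditionally on the earlier ones. A Chernoff bound gives (14).

**Step 3: Thinning.** Take consecutive survivors $z<z'$ whose arrival times differ by $x\ge1$. While both survive, let $y_l$ be the time from $z$ finishing link $l$ to $z'$ beginning it. Initially $y_l\le x$, and
$$y_{l+1}\le(y_l+S_{z',l}-S_{z,l+1})^+.$$
The dominating reflected walk uses only the service times of these two packets. It has mean-zero increments and is recurrent. So with probability at least $3/4$, it has a zero followed by the decisive values within $Cx^2$ links. One of the two packets has then been discarded.

Now follow the packets from an interval of $r\le\sqrt J$ slots. Proceed in stages $M=r,\frac78r,(\frac78)^2r,\dots$, while $M>k$. Stage $M$ covers $\lceil C_1(r/M)^2\rceil$ links. We maintain that it begins with at most $M$ survivors, whose arrival times span at most $C_0r$. We may assume that $k$ is large.

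If more than $7M/8$ packets are present, there are at least $M/4$ disjoint consecutive pairs with gap at most $12C_0r/M$. Their dominating walks are conditionally independent. For $C_1$ large enough given $C_0$, at least $M/8$ packets are discarded in the stage, except with probability exponentially small in $M$.

Next consider the span. By Rosenthal's inequality, the centered service total of every packet in the stage is at most $r/\sqrt M$ in absolute value, except with probability $O(M^{-p})$. If at least two packets survive the stage, the front of the newest has $N\le M$. By (14) and a union bound, it waits at most $CM$ slots, except with probability $O(Me^{-M})$. The span thus grows by at most $2r/\sqrt M+CM$. These increments sum to $O(r)$ independently of $C_1$, which fixes $C_0$.

The stages cover $O(r^2/k^2)\le J$ links, and their failure probabilities sum to $O(k^{-p})$. This proves part 1.

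**Step 4: Cell lengths.** Put $\Lambda=J^{1/100}$ and $i=\lceil J^{1/3}\rceil$. The *nominal time* of a front on link $l$ is the link-$l$ service time of the packet that brought it to node $l-1$. These times are i.i.d., and equal the crossing times on links without loss.

With probability $1-O(J^{-p})$, the following hold for all fronts and stamps within $J^2$ of $s$.

* Source waits, and crossing times and nominal times on the first $J$ links, are at most $\Lambda$.
* Sums of the first $J$ nominal times are within $\Lambda\sqrt J$ of $Jm$.
* Intervals of $\lfloor\sqrt i\rfloor$ slots contain at most $\Lambda$ of the $i$-survivors.
* $L\le C(N+\Lambda)$ on each of the link ranges $(0,i)$ and $(i,J)$.

Two fronts in the same $j$-cell differ by at most the time the older one takes to reach node $j$. So the relevant $j$-cells have length $O(j\Lambda)$. Writing $w=w_J(s)$, every front $s'$ in the $J$-cell of $s$ then satisfies
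$$L_{s'}(0,J)\le C\Lambda\big(i+w/\sqrt i\big),\qquad |T_J(s')-s'-Jm|\le2\Lambda\sqrt J+\Lambda L_{s'}(0,J)/\delta_0.$$
The two extreme fronts of the cell reach node $J$ together. Hence
$$w\le C\Lambda\sqrt J+C\Lambda^2\big(i+w/\sqrt i\big).$$
Since $\Lambda^2/\sqrt i\to0$, for large $J$ we get $w\le C\Lambda\sqrt J$ and $L_s(0,J)\le C\Lambda^2J^{1/3}\le J^{2/5}$. This proves part 2. It also shows that $T_J(s)-s$ is within $\sqrt J$ of its nominal sum, except with probability $O(J^{-p})$.

If $w_J(s)>x\sqrt J$ with $x$ large, then $s$ shares its cell with one of $s\pm\lfloor x\sqrt J/3\rfloor$. For $x\le J$, the preceding approximation and Rosenthal's inequality bound the probability of this by $Cx^{-p}$. For $x>J$, the same bound follows from Step 1, which gives $\|T_J(s')-s'\|_{2p}\le CJ$. In particular, $\mathbb E[w_J(s)]\le C\sqrt J$.

Cover $[s-x\sqrt J,s+x\sqrt J]$ by $O(x)$ intervals and apply part 1. This gives $\mathbf P[N_s(J,4J)>Cx^2]\le Cx^{-p}$ for every $p$. Together with (14), this proves part 3.

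**Step 5: Short cells.** If a $ud^2$-cell lies strictly between $s$ and $s+d$, then for some $d^2$-survivor $z\in(s,s+d)$, the fronts $s,z,s+d$ reach node $ud^2$ at three distinct times.

The number $Z$ of candidates $z$ has bounded moments, by part 1. By Appendix B, the rescaled gap $\xi=(T_{d^2}(s+d)-T_{d^2}(s))/d$ converges in law to a variable with all moments finite. Pass to a subsequence along which $Z$ and the candidates' rescaled arrival times converge jointly with $\xi$.

Service times beyond node $d^2$ are independent of $\mathcal F_{d^2}$. By a union bound, part 2 holds for all fronts in $[s,s+d]$ at once. The convergence argument of Appendix B therefore applies to each triple, started from node $d^2$.

For three Brownian paths with gaps $\xi_1(v),\xi_2(v)$, the process $\xi_1\xi_2+\sigma^2v$ is a nonnegative martingale until the first meeting. The paths thus remain distinct for time $u-1$ with probability at most $\xi^2/(\sigma^2(u-1))$. Summing over the candidates bounds the limiting probability by
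$$\frac{\mathbb E[Z\xi^2]}{\sigma^2(u-1)}\le\frac Cu,$$
where $Z,\xi$ denote the limit variables. This proves part 4. ∎
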